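# The Price of Cross-Entropy for Convex Rare Events with Gaussian and Well-Conditioned Log-Concave Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chan, Glynn and Kroese asked when the cross-entropy (CE) method finds an importance density as good as the one found by variance minimization (VM). We give a quantitative answer for convex events and exponential tilting. Let $R_{\rm ce}$ and $R_{\rm vm}$ be the relative second moments of the two estimators. For Gaussian inputs we prove that $R_{\rm ce}\le R_{\rm vm}^{9/8}$, in every dimension and at every level of rarity, and that the exponent $9/8$ is optimal. For log-concave inputs whose potential has Hessian between $I$ and $\kappa I$, the same holds with exponent $(\kappa+1)^2/(2\kappa+1)$, which is optimal to first order as $\kappa\to\infty$. No power bound holds for general non-convex Gaussian events, or for general convex events with exponential inputs.

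*Keywords:* cross-entropy, variance minimization, importance sampling, rare-event simulation, Rényi divergence, optimal transport.

*2020 Mathematics Subject Classification:* Primary 65C05; Secondary 60E15, 49Q22.

## 1. Introduction

This article measures how much variance is lost when an importance density is chosen by the cross-entropy (CE) method [20] instead of by variance minimization (VM). The CE method replaces the variance by a Kullback–Leibler divergence, whose minimizer is found by matching moments. Chan, Glynn and Kroese [7] computed both optimizers for sums of exponential, Pareto and Weibull variables and found them asymptotically equal. They asked under what conditions CE can stand in for VM, and how the estimation of the CE parameter affects the final estimator. They also considered a growing number of parameters, but in that regime they studied only the CE solution.

We address these questions for convex events, with the exponential tilts of the input law as importance densities. Write $R_{\rm ce}$ and $R_{\rm vm}$ for one plus the squared relative error of a single replication under each method. For Gaussian inputs, where a tilt is a shift of the mean, we show that

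$$R_{\rm vm}\le R_{\rm ce}\le R_{\rm vm}^{9/8}.$$

The inequality has no hidden constant, involves no limit, and needs no smoothness of the event. The exponent cannot be lowered. In high dimension the two methods are therefore not asymptotically identical, even for convex Gaussian events, but each is within a fixed power of the other.

For inputs with density $\mathrm e^{-V}$ and $I\preceq\nabla^2V\preceq\kappa I$, dependent or not, the exponent $(\kappa+1)^2/(2\kappa+1)$ is valid, and the best exponent is asymptotic to $\kappa/2$. When $\kappa$ is bounded, CE thus inherits bounded relative error, polynomial complexity and logarithmic efficiency from VM, however fast the dimension grows. Nearly the same bound holds when the CE parameter is estimated from independent draws of the zero-variance density. The number of draws is proportional to the number of tilted parameters and does not depend on the rarity.

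Section 2 sets up the problem and reviews earlier work. Section 3 treats log-concave inputs, Section 4 Gaussian inputs, and Section 5 estimated parameters. Section 6 constructs the extremal examples. Section 7 shows that neither the convexity of the event nor the curvature condition on the inputs can simply be dropped.

## 2. The VM and CE Criteria as Rényi Divergences

Call a probability density $f=\mathrm e^{-V}$ on $\mathbb R^n$ *$\kappa$-conditioned* if $V$ is finite and both $V(x)-|x|^2/2$ and $\kappa|x|^2/2-V(x)$ are convex. Then $\nabla V$ exists and is Lipschitz. The divergences below are invariant under invertible affine changes of variables, so it is enough that this holds in some coordinates. Every nondegenerate Gaussian law has $\kappa=1$. Independent variables whose potentials satisfy $c_i\le V_i''\le\kappa c_i$, with arbitrary $c_i>0$, are $\kappa$-conditioned after rescaling.

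**Standing assumptions for Sections 2–5.** The density $f$ is $\kappa$-conditioned, and $H:\mathbb R^n\to[0,\infty)$ is log-concave with $\ell=\int Hf>0$. The parameter set $\Theta$ is a linear subspace of $\mathbb R^n$ of dimension $k\ge1$, with orthogonal projection $P$.

The main case is $H=\mathbb 1_A$ for a convex set $A$, such as $A=\{S>\gamma\}$ with $S$ concave. The choice $\Theta=\mathbb R^n$ gives every input its own parameter. Smaller subspaces cover a common parameter, as in [7], and the screening method [19].

The zero-variance density is $g^*=Hf/\ell$, and the importance densities are

$$f_\theta(x)=\mathrm e^{\theta\cdot x-\zeta(\theta)}f(x),\qquad\theta\in\Theta,$$

where $\zeta$ is the cumulant function of $f$. One replication is $Z(\theta)=H(X)f(X)/f_\theta(X)$ with $X\sim f_\theta$. Write $D(h\|g)=\int h\log(h/g)$, and put

$$D_1(\theta)=D(g^*\|f_\theta),\qquad D_\alpha(\theta)=\frac1{\alpha-1}\log\frac{\mathbb E_\theta Z(\theta)^\alpha}{\ell^\alpha}\quad(\alpha>1).$$

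Thus $D_\alpha(\theta)$ is the Rényi divergence of order $\alpha$ between $g^*$ and $f_\theta$, and $R(\theta)=\mathrm e^{D_2(\theta)}$ is the relative second moment. Let $\theta_\alpha$ minimize $D_\alpha$ over $\Theta$. The optimal CE and VM parameters are $\theta_{\rm ce}=\theta_1$ and $\theta_{\rm vm}=\theta_2$. We write

$$R_{\rm ce}=R(\theta_{\rm ce}),\qquad R_{\rm vm}=R(\theta_{\rm vm}),\qquad D_*=D_1(\theta_{\rm ce}).$$

We record some standard facts. Call $h$ *strongly log-concave* if $h(x)\mathrm e^{|x|^2/2}$ is log-concave. Such a density has covariance at most $I$ [5]. The densities $f_\theta$, $g^*$ and

$$g_{\alpha,\theta}\propto(g^*)^\alpha f_\theta^{1-\alpha}\propto H^\alpha\mathrm e^{-(\alpha-1)\theta\cdot x}f$$

are all strongly log-concave. The convex function $\Psi=-\log(H/\ell)$ has an affine minorant. Hence $\ell$ and all the $D_\alpha(\theta)$ are finite, and $\Psi$ and $V$ are integrable under $g^*$ and $g_{\alpha,\theta}$.

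For a unit vector $u$, integration by parts under $f_\theta$ gives $\operatorname{Cov}(u\cdot X,u\cdot\nabla V(X))=1$ and $\operatorname{Var}(u\cdot\nabla V(X))\le\kappa$. By the Cauchy–Schwarz inequality, $\operatorname{Var}(u\cdot X)\ge1/\kappa$. Since $\nabla^2D_\alpha=\nabla^2\zeta+(\alpha-1)\operatorname{Cov}(g_{\alpha,\theta})$, we obtain

$$\kappa^{-1}I\preceq\nabla^2\zeta\preceq I,\qquad\kappa^{-1}I\preceq\nabla^2D_\alpha\preceq\alpha I. \tag{1}$$

So for $\alpha\ge1$ the minimizer $\theta_\alpha$ exists, is unique, and solves

$$P\nabla\zeta(\theta_\alpha)=P\int x\,g_{\alpha,\theta_\alpha}(x)\,\mathrm dx. \tag{2}$$

For $\alpha=1$ this is the usual moment-matching rule, because $g_{1,\theta}=g^*$.

From now on $\alpha>1$ and $\mu=\alpha/(\alpha-1)$. If $h$ is a density with $D(h\|g^*)$ and $D(h\|f_\theta)$ finite, then expanding $D(h\|g_{\alpha,\theta})\ge0$ gives the known variational formula (see [21])

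$$D_\alpha(\theta)\ge D(h\|f_\theta)-\mu D(h\|g^*),\quad\text{with equality for }h=g_{\alpha,\theta}. \tag{3}$$

Taking $h=g^*$ shows that $D_1\le D_\alpha$.

Several works since [7] analyze the CE criterion. Ridder [18] gives a sufficient condition for its asymptotic optimality in Markov chain problems, and Botev, Ridder and Rojas-Nandayapa [4] prove efficiency of a semiparametric version for tails of sums. Chatterjee and Diaconis [9] show that $\mathrm e^{D_1}$ governs the sample size needed for accuracy in probability when the log-likelihood ratio concentrates. Their criterion is refined in [2] and applied to high-dimensional CE schemes in [3]. It does not bound the variance. For Gaussian inputs and smooth events, [14] compares variance and Kullback–Leibler rates for particular samplers in fixed dimension, and [22] gives dimension-dependent error bounds for a non-Gaussian sampler. We know of no earlier bound on $R_{\rm ce}$ in terms of $R_{\rm vm}$ that is uniform over convex events and dimensions.

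The closest result is due to Fernández-Unzueta, Melbourne and Palafox-Castillo [12]. They prove the sharp comparison between Rényi divergences of different orders for a density that is log-concave relative to a fixed Gaussian. This is the case $\kappa=1$ of Proposition 3.2 below, and it implies $R_{\rm ce}\le R_{\rm vm}^2$ for Gaussian inputs. We remove the Gaussian assumption from that comparison, and we compare the two *optimizers*, which is what produces the exponents $9/8$ and $\kappa/2$.

## 3. Well-Conditioned Log-Concave Random Variables

The CE criterion sees only $g^*$, whereas by (3) the variance is governed by $g_{2,\theta}$. We transport the importance density onto each of these two laws and interpolate between the maps. Such a path is a generalized geodesic in the sense of [1]. The convexity of entropy along transport paths goes back to McCann [16], and the computation behind (6) below follows Cordero-Erausquin [11].

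We use *Caffarelli's contraction theorem* [6], in the following form (see also [10]). If $q$ is $\kappa$-conditioned and $h$ is a strongly log-concave density, then there is a $\sqrt\kappa$-Lipschitz gradient of a convex function that pushes $q$ forward to $h$. The version for nonsmooth potentials follows from the smooth one by approximation and the Arzelà–Ascoli theorem.

Fix $\theta\in\Theta$ and let $Y\sim f_\theta$. Let $T_0$ and $T_1$ be such maps from $f_\theta$ to $h_0=g^*$ and to $h_1=g_{\alpha,\theta}$. For $t\in[0,1]$ put $T_t=(1-t)T_0+tT_1$ and $A_t=\nabla T_t$. Inside expectations these are evaluated at $Y$. Set

$$m_t=\mathbb ET_t,\qquad\nu=\mathbb E|T_1-T_0|^2\ge|m_1-m_0|^2.$$

For $x,y\in\mathbb R^n$ and a positive definite matrix $A$, define

$$B(x,y)=V(x)-V(y)-\nabla V(y)\cdot(x-y),\qquad b(A)=\operatorname{tr}(A-I)-\log\det A.$$

For a scalar, $b(a)=a-1-\log a=\int_1^a(u-1)u^{-1}\,\mathrm du$. This formula and Hadamard's determinant inequality give

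$$b(a)\ge\frac{(a-1)^2}{2\max(1,a)},\qquad b(A)\ge\sum_ib(A_{ii}), \tag{4}$$

the latter in any orthonormal basis.

**Lemma 3.1.** *Almost surely $0\prec A_t\preceq\sqrt\kappa I$, and $T_t(Y)$ has a density $h_t$. The functions $\varphi(t)=D(h_t\|f)$ and $w(t)=\mathbb E\Psi(T_t)$ are finite, and $\varphi(t)-\nu t^2/2$ and $w(t)$ are convex. For $\eta\in\Theta$,*

$$D(h_t\|g^*)=\varphi(t)+w(t),\qquad D(h_t\|f_\eta)=\varphi(t)-\eta\cdot m_t+\zeta(\eta). \tag{5}$$

*Moreover, with $C=A_0^{-1/2}A_1A_0^{-1/2}$,*

$$D(h_t\|f_\theta)=\mathbb E\big[B(T_t,Y)+b(A_t)\big], \tag{6}$$

$$D(h_1\|g^*)\ge\mathbb E\big[B(T_1,T_0)+b(C)\big]. \tag{7}$$

*Proof.* For $i=0,1$ the matrix $A_i$ exists almost everywhere and is symmetric, with spectrum in $[0,\sqrt\kappa]$. By the area formula, $T_i$ sends $\{\det A_i=0\}$ to a Lebesgue-null set. Since $T_i(Y)$ has a density, $A_i\succ0$ almost surely, and hence so is $A_t$.

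A monotone map is injective on the set where it has a positive definite derivative. The area formula therefore shows that $T_t(Y)$ has a density $h_t$ with

$$h_t(T_t(Y))\det A_t=f_\theta(Y)\quad\text{almost surely}.$$

For $t=0,1$ this identity shows that $\log\det A_t$ is integrable. For other $t$, integrability follows from the concavity of $\log\det$ and the upper bound on $A_t$. Consequently

$$\varphi(t)=\mathbb E\big[V(T_t)-\log\det A_t+\log f_\theta(Y)\big]. \tag{8}$$

So $\varphi$ is finite, and $\varphi(t)-\nu t^2/2$ is convex because $V(x)-|x|^2/2$ and $-\log\det$ are convex.

The variable $\Psi(T_t)$ is convex in $t$. It lies between an affine function of $T_t$ and $(1-t)\Psi(T_0)+t\Psi(T_1)$. Hence $w$ is finite and convex, and (5) follows from the definitions.

Next,

$$D(h_t\|f_\theta)=\mathbb E\big[B(T_t,Y)+(\nabla V(Y)-\theta)\cdot(T_t-Y)-\log\det A_t\big].$$

The field $T_t(y)-y$ is Lipschitz and $f_\theta$ has Gaussian tails. Integration by parts turns the middle term into $\mathbb E\operatorname{tr}(A_t-I)$, which proves (6).

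Finally, $\varphi+w$ is nonnegative and vanishes at $0$. For $0<t\le1$, the convexity of $w$ gives

$$w(1)-w(0)\ge\frac{w(t)-w(0)}t\ge-\frac{\varphi(t)-\varphi(0)}t.$$

Therefore

$$D(h_1\|g^*)\ge\varphi(1)-\varphi(0)-\frac{\varphi(t)-\varphi(0)}t.$$

By (8), the right side is the expectation of a nonnegative variable that converges to $B(T_1,T_0)+b(C)$ as $t\downarrow0$. Fatou's lemma gives (7). □

The first consequence is that the cross-entropy distance controls every moment of the estimator, at every parameter.

**Proposition 3.2.** *Under the standing assumptions, let $\alpha>1$ and $\lambda=(\alpha-1)\kappa$. Then for all $\theta\in\Theta$,*

$$D_1(\theta)\le D_\alpha(\theta)\le(1+\lambda)D_1(\theta).$$

*Proof.* Only the upper bound remains. We use the elementary inequality

$$2\sqrt{\kappa uv}\le\lambda u+(\mu-1)v,\qquad u,v\ge0, \tag{9}$$

which holds because $\lambda(\mu-1)=\kappa$.

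The assumptions on $V$ give $B(x,y)\ge|x-y|^2/2$ and $B(x,y)\ge|\nabla V(x)-\nabla V(y)|^2/(2\kappa)$; for the second see [17, Theorem 2.1.5]. In the identity

$$B(T_1,Y)=B(T_0,Y)+B(T_1,T_0)+\big(\nabla V(T_0)-\nabla V(Y)\big)\cdot(T_1-T_0),$$

the last term is therefore at most $2\sqrt{\kappa B(T_0,Y)B(T_1,T_0)}$. By (9),

$$B(T_1,Y)\le(1+\lambda)B(T_0,Y)+\mu B(T_1,T_0). \tag{10}$$

The matrix analogue of the identity is

$$b(A_1)=b(A_0)+b(C)+\operatorname{tr}\big((A_0-I)(C-I)\big).$$

Work in an orthonormal eigenbasis of $A_0$, with eigenvalues $a_i$, and put $c_i=C_{ii}$. The trace equals $\sum_i(a_i-1)(c_i-1)$, and $a_ic_i=(A_1)_{ii}\le\sqrt\kappa$.

A summand is positive only when $a_i$ and $c_i$ lie on the same side of $1$. In that case $\max(1,a_i)\max(1,c_i)\le\sqrt\kappa\le\kappa$. By (4), every summand is thus at most $2\sqrt{\kappa\,b(a_i)b(c_i)}$. Applying (9), and then $\sum_ib(c_i)\le b(C)$, we get

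$$b(A_1)\le(1+\lambda)b(A_0)+\mu b(C). \tag{11}$$

Add (10) and (11) and take expectations. By (6) and (7),

$$D(h_1\|f_\theta)\le(1+\lambda)D_1(\theta)+\mu D(h_1\|g^*).$$

The equality case of (3) completes the proof. □

Proposition 3.2 already gives $R_{\rm ce}\le R_{\rm vm}^{1+\kappa}$. To improve the exponent, we show that a fixed fraction of the excess $D_\alpha-D_1$ at the CE parameter is incurred by every other parameter as well.

**Theorem 3.3.** *Let $f$ be $\kappa$-conditioned, $H$ log-concave with $\ell>0$, and $\Theta$ a linear subspace. For $\alpha>1$ and $\lambda=(\alpha-1)\kappa$,*

$$D_\alpha(\theta_{\rm ce})\le\frac{(1+\lambda)^2}{1+2\lambda}\,D_\alpha(\theta_\alpha).$$

*In particular, $R_{\rm ce}\le R_{\rm vm}^{(\kappa+1)^2/(2\kappa+1)}$.*

*Proof.* Apply Lemma 3.1 with $\theta=\theta_{\rm ce}$. Put $\Delta=D_\alpha(\theta_{\rm ce})-D_*$ and

$$G(t)=D(h_t\|f_\theta)-\mu D(h_t\|g^*).$$

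Then $G(0)=D_*$ and $G(1)=D_*+\Delta$. By (5), $G$ differs from $-(\mu-1)\varphi-\mu w$ by an affine function. Hence

$$G(t)\ge D_*+t\Delta+\tfrac12(\mu-1)t(1-t)\nu.$$

Let $\eta\in\Theta$. By (2) we have $P\nabla\zeta(\theta)=Pm_0$, so (1) and (5) give

$$D(h_t\|f_\eta)-D(h_t\|f_\theta)\ge\frac{|\eta-\theta|^2}{2\kappa}-t(\eta-\theta)\cdot(m_1-m_0)\ge-\tfrac12\kappa t^2\nu.$$

Choose $t=1/(1+\lambda)$, for which $(\mu-1)(1-t)=\kappa t$. The terms in $\nu$ then cancel, and (3) yields

$$D_\alpha(\eta)\ge D_*+\frac\Delta{1+\lambda}.$$

Proposition 3.2 says that $\Delta\le\lambda D_*$. This is equivalent to

$$D_*+\Delta\le\frac{(1+\lambda)^2}{1+2\lambda}\Big(D_*+\frac\Delta{1+\lambda}\Big),$$

and the theorem follows on taking $\eta=\theta_\alpha$. □

Since $\mathrm e^{D_*}\le R_{\rm vm}\le R_{\rm ce}\le\mathrm e^{(1+\kappa)D_*}$, the usual efficiency criteria cannot tell these three quantities apart.

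**Corollary 3.4.** *Consider a sequence of convex events with $0<\ell\to0$ and $\kappa$-conditioned inputs, where $\kappa$ is fixed and $n$ and $\Theta$ are arbitrary. Each of the following properties holds for all three of $R=\mathrm e^{D_*},R_{\rm vm},R_{\rm ce}$, or for none:*

1. *$R\to1$ (vanishing relative error);*
2. *$R=O(1)$ (bounded relative error);*
3. *$R$ is bounded by a polynomial in $n$ and $\log(1/\ell)$;*
4. *$\log R=o(\log(1/\ell))$ (logarithmic efficiency).*

*If the last property holds, then $|\theta_{\rm vm}-\theta_{\rm ce}|/|\theta_{\rm ce}|\to0$.*

*Proof.* Each property is preserved by fixed powers. For the final claim, (1) gives

$$|\theta_{\rm vm}-\theta_{\rm ce}|^2\le2\kappa\big(D_1(\theta_{\rm vm})-D_*\big)\le2\kappa\log R_{\rm vm}$$

and $|\theta_{\rm ce}|^2\ge2(D_1(0)-D_*)\ge2\log(1/\ell)-2\log R_{\rm vm}$. □

As an illustration, take the tail of a sum of non-identical variables with one parameter per summand, as in [7, Section 6]. For well-conditioned summands, independent or not, we obtain a variance bound for CE that is uniform in their number.

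**Corollary 3.5.** *Let $f$ be $\kappa$-conditioned, $\Theta=\mathbb R^n$, and $A=\{x:a\cdot x>\gamma\}$ with $a\ne0$ and $\gamma\ge\mathbb E_0(a\cdot X)$. For an absolute constant $C_0$,*

$$R_{\rm ce}\le\Big(C_0+C_0\sqrt{\kappa\log(1/\ell)}\Big)^{(\kappa+1)^2/(2\kappa+1)}.$$

*Proof.* By (1) there is $s\ge0$ such that $\theta=sa$ satisfies $\mathbb E_\theta(a\cdot X)=\gamma$. Let $\sigma^2=\operatorname{Var}_\theta(a\cdot X)$. A log-concave variable with mean $0$ and variance $1$ has density at least $c$ on $[0,c]$, for an absolute constant $c>0$ [15, Section 5]. Hence, for an absolute constant $C_1$,

$$R(\theta)\le\frac{\mathrm e^{\zeta(\theta)-s\gamma}}\ell=\frac1{\mathbb E_\theta[\mathrm e^{-s(a\cdot X-\gamma)}\mathbb 1_A(X)]}\le C_1(1+s\sigma).$$

By (1) and Chernoff's bound, $s^2\sigma^2\le|\theta|^2\le2\kappa(s\gamma-\zeta(\theta))\le2\kappa\log(1/\ell)$. Now apply Theorem 3.3. □

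## 4. Gaussian Random Variables

For Gaussian inputs Theorem 3.3 gives the exponent $4/3$. The optimal exponent comes from an additional convexity property. In suitable coordinates $f=\mathsf N(0,I)$, $f_\theta=\mathsf N(\theta,I)$ and $\kappa=1$.

Keep the path $h_t$ of Section 3, built from an arbitrary $\theta\in\Theta$. Put $x_t=Pm_t$ and $J(t)=\varphi(t)-|x_t|^2/2$. By (5), for $\eta\in\Theta$,

$$D(h_t\|f_\eta)=J(t)+\tfrac12|x_t-\eta|^2,\qquad D(h_t\|g^*)=J(t)+\tfrac12|x_t|^2+w(t). \tag{12}$$

So $J(t)$ is the cross-entropy distance from $h_t$ to the parametric family. In particular $x_0=\theta_{\rm ce}$ and $J(0)=D_*$.

**Lemma 4.1.** *For Gaussian $f$, the function $\sqrt J$ is convex on $[0,1]$.*

*Proof.* On $(0,1)$, the convexity of $\sqrt{b(a)}$ is equivalent to $2bb''\ge(b')^2$. This reads $2b(a)\ge(1-a)^2$, which holds by (4). By continuity, $\sqrt b$ is convex on $(0,1]$.

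We extend this to matrices. Let $A=(1-u)A'+uA''$ with $0\prec A',A''\preceq I$ and $u\in[0,1]$, and work in an eigenbasis of $A$. Scalar convexity, Minkowski's inequality and (4) give

$$\sqrt{b(A)}\le(1-u)\Big(\sum_ib(A'_{ii})\Big)^{1/2}+u\Big(\sum_ib(A''_{ii})\Big)^{1/2}\le(1-u)\sqrt{b(A')}+u\sqrt{b(A'')}.$$

Since $A_t\preceq I$, the function $t\mapsto\sqrt{2b(A_t)}$ is convex.

Now $B(x,y)=|x-y|^2/2$ and $P\,\mathbb E(T_t-Y)=x_t-\theta$. Hence (6) and (12) give

$$2J(t)=\mathbb E\big[\,|T_t-Y-x_t+\theta|^2+2b(A_t)\,\big].$$

Thus $\sqrt{2J(t)}$ is the $L^2$ norm of the pair $\big(|T_t-Y-x_t+\theta|,\sqrt{2b(A_t)}\big)$. Both entries are nonnegative and convex in $t$, so the norm is convex. □

**Theorem 4.2.** *Let $f$ be a nondegenerate Gaussian density, $H$ log-concave with $\ell>0$, and $\Theta$ a linear subspace. For $\alpha>1$,*

$$D_\alpha(\theta_{\rm ce})\le\frac{(\alpha+1)^2}{4\alpha}D_\alpha(\theta_\alpha),\qquad D_1(\theta_\alpha)\le\frac{(\alpha+1)^2}{4\alpha}D_1(\theta_{\rm ce}). \tag{13}$$

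*In particular, $R_{\rm ce}\le R_{\rm vm}^{9/8}$ and $D_1(\theta_{\rm vm})\le\frac98D_*$.*

*Proof.* We first reduce the problem to a quadratic one. Put

$$r=\sqrt{2D_*},\qquad\rho=\sqrt{2J(1)}-r,\qquad p=|x_1-x_0|^2.$$

By Lemma 4.1, $J(t)\le(r+t\rho)^2/2$. Also $w(t)\le(1-t)w(0)+tw(1)$. Both bounds are equalities at $t=0$ and $t=1$.

Substituting them into the second formula of (12) produces a quadratic polynomial in $t$. It is nonnegative on $[0,1]$ and vanishes at $0$. So it equals $tz+t^2(p+\rho^2)/2$ for some $z\ge0$.

Because $\mu>1$, the expression $D(h_t\|f_\eta)-\mu D(h_t\|g^*)$, written out by (12), is decreasing in both $J(t)$ and $w(t)$. Hence (3) gives, for all $\eta\in\Theta$ and $t\in[0,1]$,

$$2D_\alpha(\eta)\ge(r+t\rho)^2+|x_t-\eta|^2-\mu\big(2tz+t^2(p+\rho^2)\big), \tag{14}$$

with equality when $\eta=\theta$ and $t=1$. Note also that

$$\frac{(\alpha+1)^2}{4\alpha}=1+\frac1{4\mu(\mu-1)}.$$

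*First inequality.* Build the path from $\theta=\theta_{\rm ce}=x_0$, and set

$$a=(\mu-1)(p+\rho^2),\qquad c=r\rho-\mu z,\qquad\delta=2c-a.$$

Then (14) gives

$$2D_\alpha(\theta_{\rm ce})=r^2+\delta,\qquad2D_\alpha(\theta_\alpha)\ge r^2+2tc-t^2(a+p).$$

If $\delta\le0$, the choice $t=0$ finishes the proof. Otherwise $0<c\le r\rho$, so $r,\rho,a>0$ and $\delta\le c^2/a\le r^2\rho^2/a$.

Take $t=a/(a+p)$, which gives $2D_\alpha(\theta_\alpha)\ge r^2+t\delta$. The ratio $(r^2+\delta)/(r^2+t\delta)$ is nondecreasing in $\delta$. Therefore

$$\frac{D_\alpha(\theta_{\rm ce})}{D_\alpha(\theta_\alpha)}\le\frac{1+\rho^2/a}{1+\rho^2/(a+p)}=1+\frac{p\rho^2}{\mu(\mu-1)(p+\rho^2)^2}\le1+\frac1{4\mu(\mu-1)}.$$

*Second inequality.* Build the path from $\theta=\theta_\alpha$. By (2), $x_1=\theta_\alpha$, so $p=|\theta_\alpha-\theta_{\rm ce}|^2$. For $\eta=\theta_\alpha$, the right side of (14) attains its maximum over $[0,1]$ at $t=1$. Its derivative there is nonnegative, that is, $(r+\rho)\rho\ge\mu(z+p+\rho^2)$. It follows that

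$$\mu p\le r\rho-(\mu-1)\rho^2\le\frac{r^2}{4(\mu-1)}.$$

Since $2D_1(\theta_\alpha)=r^2+p$, the claim follows. □

The comparison is symmetric: each method's parameter comes within the factor $9/8$ of the optimal divergence for the other method. The constant in (13) is that of the classical Kantorovich inequality for condition number $\alpha$. In standard coordinates the proof also gives $|\theta_{\rm vm}-\theta_{\rm ce}|^2\le D_*/4$.

## 5. Estimated CE Parameters

The improved CE method [8] fits the parameter by maximum likelihood to a pilot sample from $g^*$. We analyze its idealized form, in which $X_1,\dots,X_M$ are exact independent draws from $g^*$ and $\widehat\theta$ maximizes $\sum_j\log f_\theta(X_j)$ over $\Theta$. The relative second moment of a subsequent replication, including the randomness of the pilot sample, is $\mathbb ER(\widehat\theta)$.

**Proposition 5.1.** *Under the standing assumptions, let $K=9/8$ if $f$ is Gaussian and $K=(\kappa+1)^2/(2\kappa+1)$ otherwise. If $0<\varepsilon\le1$ and $\widehat\theta$ is computed from $M\ge8\kappa^2k/\varepsilon$ independent draws from $g^*$, then*

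$$\mathbb ER(\widehat\theta)\le\sqrt2\,R_{\rm vm}^{K+\varepsilon(K-1)}.$$

*Proof.* Let $\bar X$ be the sample mean and $\xi=P(\bar X-\mathbb E\bar X)$. Since $P\nabla\zeta(\widehat\theta)=P\bar X$, (1) and (2) give $|\widehat\theta-\theta_{\rm ce}|\le\kappa|\xi|$.

Put $u=P\nabla D_2(\theta_{\rm ce})$. By (1),

$$D_2(\theta_{\rm ce}+\eta)\le\log R_{\rm ce}+u\cdot\eta+|\eta|^2,\qquad\eta\in\Theta.$$

Taking $\eta=-u/2$ shows that $|u|^2/4\le\log(R_{\rm ce}/R_{\rm vm})$. Now take $\eta=\widehat\theta-\theta_{\rm ce}$ and use $u\cdot\eta\le\varepsilon|u|^2/4+|\eta|^2/\varepsilon$. By Theorems 3.3 and 4.2,

$$R(\widehat\theta)\le R_{\rm vm}^{K+\varepsilon(K-1)}\mathrm e^{s|\xi|^2},\qquad s=2\kappa^2/\varepsilon.$$

Every exponential tilt of $g^*$ has covariance at most $I$, so $\mathbb E\mathrm e^{\eta\cdot\xi}\le\mathrm e^{|\eta|^2/(2M)}$. If $N$ is an independent standard Gaussian vector in $\Theta$, then

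$$\mathbb E\mathrm e^{s|\xi|^2}=\mathbb E\mathrm e^{\sqrt{2s}\,N\cdot\xi}\le\Big(1-\frac{2s}M\Big)^{-k/2}\le\Big(1-\frac1{2k}\Big)^{-k/2}\le\sqrt2.\qquad\square$$

The pilot size depends on $k$, but not on $n$ or $\ell$. This displays the trade-off behind screening: a smaller subspace can raise $R_{\rm vm}$, but it lowers the sufficient pilot size in proportion to its dimension.

## 6. Extremal Events in High Dimension

Let $K^*(\kappa)$ be the least $K$ such that $R_{\rm ce}\le R_{\rm vm}^K$ for all $n$, all $\kappa$-conditioned $f$ and all convex events of positive probability, with $\Theta=\mathbb R^n$. Our lower bounds come from planar problems in which only one coordinate may be tilted. We realize the other coordinate as the radius of a high-dimensional vector, which by symmetry neither method tilts.

Let $U:\mathbb R^2\to\mathbb R$ be convex with a bounded, $L$-Lipschitz gradient. Put

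$$v(y,s)=\tfrac12y^2+s^2+U(y,s),\qquad A=\{(y,s):s+\sigma y>s_0\},$$

where $\sigma,s_0\in\mathbb R$. For $\theta\in\mathbb R$ let $\Lambda(\theta)=\sup_{\mathbb R^2}(\theta y-v)$ and $\Lambda_A(\theta)=\sup_A(\theta y-v)$. Both are convex, and they are differentiable because $v$ is strongly convex. Define

$$\begin{aligned}d_1(\theta)&=\Lambda(\theta)-\Lambda_A(0)-\theta\Lambda_A'(0),\\ d_\alpha(\theta)&=\Lambda(\theta)-\Lambda_A(0)+\frac{\Lambda_A(-(\alpha-1)\theta)-\Lambda_A(0)}{\alpha-1}.\end{aligned} \tag{15}$$

Since $\nabla v$ is Lipschitz, $\Lambda$ is strongly convex. So $d_1$ and $d_\alpha$ have unique minimizers, which we call $t_1$ and $t_\alpha$.

**Lemma 6.1.** *Fix $\alpha>1$. Let $\kappa>1+L$, or let $\kappa=1$ if $U=0$. There are numbers $\tau\to\infty$ and problems with $\kappa$-conditioned inputs, convex events and $\Theta=\mathbb R^n$ such that*

$$\tau^{-2}D_i(\theta_j)\to d_i(t_j),\qquad i,j\in\{1,\alpha\}.$$

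*Proof.* For $z\in\mathbb R^N$ put $s_N(z)=\sqrt N-(|z|^2+N^{1/4})^{1/2}$. This function is concave, with $|\nabla s_N|\le1$ and $\|\nabla^2s_N\|\le N^{-1/8}$. Let $U_\tau(x)=\tau^2U(x/\tau)$. On $\mathbb R^{1+N}$ take

$$f(y,z)\propto\exp\big(-\tfrac12y^2-\tfrac12|z|^2-U_\tau(y,s_N(z))\big)$$

and the convex event $A'=\{s_N(z)+\sigma y>\tau s_0\}$.

The Hessian of the potential lies between $(1-\epsilon_N)I$ and $(1+L+\epsilon_N)I$, where $\epsilon_N=\tau\|\nabla U\|_\infty N^{-1/8}$. If $U$ is not $C^2$, the corresponding convexity statements follow by mollifying $U$. So for fixed $\tau$ and large $N$, the density is $\kappa$-conditioned after rescaling. If $U=0$, it is standard Gaussian.

The problem is invariant under orthogonal transformations of $z$. By uniqueness, $\theta_1$ and $\theta_\alpha$ lie on the $y$-axis. On that axis $D_1$ and $D_\alpha$ are given exactly by (15), with $\Lambda$ and $\Lambda_A$ replaced by

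$$F(\theta)=\log\mathbb E\,\mathrm e^{\theta y-U_\tau(y,s_N(z))},\qquad F_A(\theta)=\log\mathbb E\big[\mathrm e^{\theta y-U_\tau(y,s_N(z))}\mathbb 1_{A'}\big].$$

Here $(y,z)$ is standard Gaussian.

As $N\to\infty$, $s_N(z)$ converges in law to $\mathsf N(0,1/2)$. By Gaussian concentration, its exponential moments of each order are bounded in $N$. Since $U_\tau$ is Lipschitz, the two expectations converge to a common constant multiple of the integrals of $\exp(\theta y-\tau^2v(y/\tau,s/\tau))$ over $\mathbb R^2$ and over $\tau A$.

By Laplace's principle, $\tau^{-2}F(\tau\theta)\to\Lambda(\theta)$ and $\tau^{-2}F_A(\tau\theta)\to\Lambda_A(\theta)$ when first $N\to\infty$ and then $\tau\to\infty$. Choose a diagonal sequence along which this holds for all rational $\theta$. By convexity, the convergence is locally uniform and the derivatives at $0$ converge. Hence $\tau^{-2}D_i(\tau\,\cdot)\to d_i$ locally uniformly on the axis. These functions are convex and their limits have unique minimizers, so the minimizers converge too. □

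**Theorem 6.2.** *For every $\alpha>1$, the constant in each inequality of (13) is optimal, even for convex events and $\Theta=\mathbb R^n$. In particular $K^*(1)=9/8$. Moreover, as $\kappa\to\infty$,*

$$\frac\kappa2-O(\sqrt\kappa)\le K^*(\kappa)\le\frac{(\kappa+1)^2}{2\kappa+1}\le\frac\kappa2+\frac56.$$

*Proof.* For the Gaussian case take $U=0$ and $A=\{cy+\sqrt{2(1-c^2)}\,s>1\}$, with $0<c<1$. In the coordinates $(y,\sqrt2s)$ this is a half-plane at distance $1$ from the origin. So $\Lambda(\theta)=\theta^2/2$, and $\Lambda_A(-u)=u^2/2-(1+cu)^2/2$ for $u\ge0$. For $\theta\ge0$ and $i\in\{1,\alpha\}$ we get

$$d_i(\theta)=\tfrac12-c\theta+\tfrac12\big(c^2+i(1-c^2)\big)\theta^2.$$

Thus $t_1=c$ and $t_\alpha=c/(c^2+\alpha(1-c^2))$. Substitution gives

$$\frac{d_\alpha(t_1)}{d_\alpha(t_\alpha)}=\frac{\big(1+(\alpha-1)c^2\big)\big(1+(\alpha-1)(1-c^2)\big)}\alpha,$$

$$\frac{d_1(t_\alpha)}{d_1(t_1)}=1+\frac{(\alpha-1)^2c^2(1-c^2)}{\big(c^2+\alpha(1-c^2)\big)^2}.$$

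These ratios equal $(\alpha+1)^2/(4\alpha)$ at $c^2=1/2$ and at $c^2=\alpha/(\alpha+1)$, respectively. Lemma 6.1 proves the first claim.

For large $\kappa$ the upper bound is Theorem 3.3. For the lower bound put

$$L=\kappa-2,\qquad\epsilon=L^{-1/4},\qquad s_0=\frac{1+\epsilon^2}{L\epsilon},\qquad A=\{s>s_0\}.$$

Let $\Gamma$ be the closed triangle with vertices $(0,0)$, $(1,0)$ and $(1,\epsilon)$. Define

$$U_0(x)=\max_{u\in\Gamma}\Big(u\cdot x-\frac{|u|^2}{2L}\Big),\qquad U(y,s)=U_0(y,s)-y.$$

The function $U_0$ is convex, and $\nabla U_0(x)$ is the projection of $Lx$ onto $\Gamma$. So $\nabla U$ is bounded and $L$-Lipschitz.

For $y\ge0$ the projection of $L(y,s_0)$ is $(1,\epsilon)$. Indeed, the inner products of $L(y,s_0)-(1,\epsilon)$ with the two edge vectors leaving that vertex are $-Ly$ and $-1$. It follows that, for $y\ge0$,

$$v(y,s_0)=\delta+\tfrac12y^2,\qquad\nabla v(y,s_0)=(y,\,2s_0+\epsilon),$$

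where

$$\delta=s_0^2+\frac{1+\epsilon^2}{2L}=\frac{1+O(L^{-1/2})}{2L}.$$

For $u\ge0$, the point $(u,s_0)$ therefore maximizes $uy-v$ over the closure of $A$. Hence $\Lambda_A(u)=u^2/2-\delta$ for $u\ge0$, and $\Lambda_A'(0)=0$.

For $0\le y\le1/L$ the point $L(y,0)$ lies in $\Gamma$. There $v(y,0)=(1+L)y^2/2-y$ and $\nabla v(y,0)=((1+L)y-1,0)$. So

$$\Lambda(\theta)=\frac{(1+\theta)^2}{2(1+L)},\qquad-1\le\theta\le0.$$

Also $\Lambda\ge0$ everywhere, since $v(0,0)=0$. Thus $d_1=\Lambda+\delta$ is minimized at $t_1=-1$. On $[-1,0]$,

$$d_2(\theta)=\delta+\frac{(1+\theta)^2}{2(1+L)}+\frac{\theta^2}2,$$

so $t_2=-1/(L+2)$. By Lemma 6.1,

$$K^*(\kappa)\ge\frac{d_2(t_1)}{d_2(t_2)}=\frac{\delta+1/2}{\delta+1/(2L+4)}=\frac\kappa2-O(\sqrt\kappa).\qquad\square$$

In the second example $d_2(t_1)/d_1(t_1)=1+1/(2\delta)\sim\kappa$. So for $\alpha=2$ the factor $1+\kappa$ in Proposition 3.2 is also optimal to first order.

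## 7. Non-convex Events and Exponential Random Variables

We now remove each hypothesis in turn. The first example is a two-sided event of the kind used by Glasserman and Wang [13].

**Proposition 7.1.** *Let $f=\mathsf N(0,1)$, $\Theta=\mathbb R$ and $A=\{x>\gamma\}\cup\{x<1-3\gamma\}$. As $\gamma\to\infty$, $R_{\rm vm}=O(\gamma)$ and $R_{\rm ce}=\mathrm e^{2\gamma+o(\gamma)}$.*

*Proof.* Let $\overline\Phi$ be the standard normal tail. Then $\ell\sim\overline\Phi(\gamma)$, $\theta_{\rm ce}=\gamma+O(1/\gamma)$, and

$$R(\theta)=\ell^{-2}\mathrm e^{\theta^2}\big[\overline\Phi(\gamma+\theta)+\overline\Phi(3\gamma-1-\theta)\big].$$

For $|\theta-\gamma|\le1$, this is within constant factors of

$$\gamma\Big[\mathrm e^{(\theta-\gamma)^2/2}+\mathrm e^{\theta^2+\gamma^2-(3\gamma-1-\theta)^2/2}\Big].$$

The second exponent equals $1-2\gamma$ at $\theta=\gamma-1$, and $2\gamma+O(1)$ at $\theta=\theta_{\rm ce}$. □

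The second example uses the exponential inputs of [7, Section 3], with one parameter $\theta_i<1$ for each input. The inputs are log-concave, and the event is both convex and increasing.

**Proposition 7.2.** *Let $X_0,\dots,X_3$ be independent $\mathsf{Exp}(1)$ variables, each tilted separately, and let*

$$A=\big\{X_0+\tfrac52\min(X_1,X_2,X_3)>\gamma\big\}.$$

*As $\gamma\to\infty$, $\ell\sim6\mathrm e^{-\gamma}$, $R_{\rm vm}=O(\gamma^4)$ and $R_{\rm ce}\ge\mathrm e^{\gamma/20-o(\gamma)}$. Thus VM is logarithmically efficient and CE is not.*

*Proof.* The minimum $X_*$ of $X_1,X_2,X_3$ is exponential with rate $3$. For $j\ge1$, the excess $X_j-X_*$ is independent of $X_*$ and has mean $2/3$. Moreover,

$$\mathrm e^\gamma\,\mathbb P(A\mid X_1,X_2,X_3)=\min(\mathrm e^\gamma,\mathrm e^{5X_*/2}).$$

By monotone convergence, $\mathrm e^\gamma\ell\to6$ and $\mathbb E[X_j\mid A]\to2+2/3$ for $j\ge1$. The CE parameters satisfy $(1-\theta_i)^{-1}=\mathbb E[X_i\mid A]\ge1$. So they lie in $[0,1)$, and $\theta_j\to5/8$ for $j=1,2,3$.

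Restricting the second moment to the subset $\{X_*>2\gamma/5\}$ of $A$ gives

$$\ell^2R_{\rm ce}\ge\prod_{i=0}^3\frac1{1-\theta_i^2}\,\exp\Big(-\frac{2\gamma}5\sum_{j=1}^3(1+\theta_j)\Big)\ge\mathrm e^{-39\gamma/20-o(\gamma)}.$$

For the upper bound take every parameter equal to $1-1/\gamma$. On $A$ we have $\sum_iX_i>\gamma$, so the likelihood ratio is at most $\gamma^4\mathrm e^{1-\gamma}$. Hence $R_{\rm vm}\le\gamma^4\mathrm e^{1-\gamma}/\ell=O(\gamma^4)$. □

## 8. Concluding Remarks and Open Problems

For convex events and well-conditioned log-concave inputs, moment matching finds an exponential tilt whose relative second moment is within a fixed power of the minimum, in any dimension. The best power is exactly $9/8$ for Gaussian inputs and is asymptotic to $\kappa/2$ for large condition number.

We have not determined $K^*(\kappa)$ exactly for $\kappa>1$. Proposition 5.1 assumes exact independent draws from $g^*$, and extending it to Markov chain pilot samples would bring it closer to practice. Finally, Proposition 7.2 rules out a general power bound for convex increasing events with exponential inputs. It would be useful to know which geometric conditions on such an event restore one.
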